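\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{cor}[dfn]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\mathrm{sign}}

\title{A Short Proof of Benign Overfitting for\\ $\alpha$ Sub-exponential Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the generalization bound of Okudo and Kobayashi for the maximum margin classifier on $\alpha$ sub-exponential mixtures, $\alpha\in(0,2]$, with adversarial label noise. The classifier points along the shortest convex combination of the signed samples. That combination is no longer than the plain average, and this one comparison forces its weights to be close to uniform. The proof needs no gradient descent, implicit bias theorem, Lagrange multipliers, matrix inversion or Hanson--Wright inequality. It also gains a factor $n^{\alpha/2}$ in the exponent, removes the learning rate assumption, and allows any noise level bounded away from $1/2$.
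\end{abstract}

\section{Introduction}

A model can fit every label of a noisy training set and still predict well. This behavior, known as benign overfitting, was observed in neural networks \cite{zhang} and has since been proved for linear regression \cite{bartlett}, kernel regression \cite{liang} and linear classification \cite{CL}.

For classification, a basic test case is a mixture of two clusters in which an adversary corrupts a fraction $\eta$ of the labels. Chatterji and Long \cite{CL} showed that, for sub-gaussian clusters in high dimension, the error of the maximum margin classifier approaches $\eta$. Okudo and Kobayashi \cite[Theorem 4]{OK} extended the bound to $\alpha$ sub-exponential clusters.

The difficulty is to show that the mislabeled samples do not dominate the classifier. Both papers do this by following gradient descent. An induction with two cases bounds the ratio of the losses of any two samples at every iteration. The progress toward the cluster center is then summed along the trajectory, and the theorem of Soudry et al.\ \cite{soudry} transfers the estimate to the maximum margin classifier.

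In this work, we replace all of these steps by one inequality. Write $z_i=y_ix_i$. The classifier is parallel to the shortest vector $\sum_i\lambda_iz_i$ with $\lambda$ a probability vector. The $z_i$ are nearly orthogonal, with squared lengths near a common value $m$, so
\[
\frac mn+m\sum_i\Big(\lambda_i-\frac1n\Big)^2
\approx\Big\|\sum_i\lambda_iz_i\Big\|^2
\le\Big\|\frac1n\sum_iz_i\Big\|^2\approx\frac mn .
\]
Hence $\lambda$ is close to uniform, and the mislabeled samples receive little more than their share of the weight. Lemma \ref{lem:geometry} is this computation with its error terms.

\subsection{Related works}

\textbf{Benign overfitting in classification:}
Several proofs for related models already avoid the trajectory. Wang and Thrampoulidis \cite{WT} and Cao et al.\ \cite{CGB} show that every sample is a support vector, and then study the least squares solution through the inverse Gram matrix. Hashimoto et al.\ \cite{HVZ} carry this approach to inputs with few moments, under independent label flips. Karhadkar et al.\ \cite{KGMMN} compare the classifier with an explicit interpolator, for Gaussian clusters whose signal is stronger than assumption (A3) below allows.

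The most direct earlier route that we know is that of Frei et al.\ \cite{FVBS}. They analyze the Karush--Kuhn--Tucker conditions to show that, for nearly orthogonal data, all coefficients of the classifier are positive and have bounded ratios. We share their view of the classifier as a nearly uniform average, but we do not bound the coefficients one at a time. Closeness to uniform in $\ell^1$ is enough, and it follows from evaluating the objective at a single competitor.

\medskip\noindent
\textbf{Geometry of the maximum margin classifier:}
The description of the classifier by nearest points of convex hulls is classical; see Bennett and Bredensteiner \cite{BB}. Hall et al.\ \cite{HMN} studied it using the fact that high-dimensional samples resemble a regular simplex. The closest precedent for our key step is the work of Nakayama et al.\ \cite{NYA}, who approximate the dual objective and deduce that the coefficients within each class are asymptotically equal. They prove consistency without label noise. Lemma \ref{lem:geometry} is a finite-sample form of this idea. The coupling of the labels and the reduction to a lower bound on $\mu\cdot w/\|w\|$ are taken from \cite{CL,OK}.

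\section{Preliminaries}

We recall the model, the classifier and the assumptions of \cite{OK}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, the largest singular value of a matrix $A$ is $s_1(A)$, and $1_{i=j}$ equals $1$ if $i=j$ and $0$ otherwise.

\subsection{$\alpha$ sub-exponential random variable}

\begin{dfn}
A real random variable $Y$ is $\alpha$ sub-exponential if
\[
\|Y\|_{\psi_\alpha}:=\inf\{t>0:\E\exp(|Y|^\alpha/t^\alpha)\le2\}<\infty .
\]
\end{dfn}

Thus $\|Y\|_{\psi_\alpha}\le1$ means $\E\exp(|Y|^\alpha)\le2$. Since $x^b\le b^be^x$ for $x\ge0$ and $b>0$, it implies
\begin{equation}\label{eq:moment}
\E|Y|^k\le2(k/\alpha)^{k/\alpha}\qquad(k\ge1).
\end{equation}

\subsection{Data generation process}\label{sec:data}

Fix $\mu\in\R^p$ and an orthogonal matrix $U\in\R^{p\times p}$.
\begin{enumerate}
\item The clean label $\tilde y$ is uniform on $\{\pm1\}$.
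\item The vector $q\in\R^p$ is independent of $\tilde y$. Its coordinates are independent, have mean zero and have $\psi_\alpha$ norm at most $1$. Moreover, $m:=\E\|q\|^2\ge\kappa p$.
\item The clean distribution $\tilde P$ is the law of $(Uq+\tilde y\mu,\tilde y)$.
\item The observed distribution $P$ is any law on $\R^p\times\{\pm1\}$ that has the same input marginal as $\tilde P$ and is within total variation distance $\eta$ of $\tilde P$.
\end{enumerate}
The samples $(x_i,y_i)$, $i\in[n]$, are independent draws from $P$. We put $z_i=y_ix_i$ and $X=[z_1,\dots,z_n]\in\R^{p\times n}$. By \eqref{eq:moment},
\begin{equation}\label{eq:m}
\kappa p\le m\le Mp,\qquad M:=2(2/\alpha)^{2/\alpha}.
\end{equation}

\subsection{Maximum margin algorithm}

For linearly separable samples, the maximum margin classifier is $x\mapsto\sign(w\cdot x)$, where
\[
w:=\operatorname{argmin}\{\|a\|:\ a\in\R^p,\ a\cdot z_i\ge1\text{ for all }i\in[n]\}.
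\]

\subsection{Assumptions}

Fix $\alpha\in(0,2]$, $\kappa\in(0,1)$ and $\eta_0\in[0,1/2)$, and let $\eta\le\eta_0$. For a large constant $C$ depending only on $\alpha$, $\kappa$ and $\eta_0$, we assume:
\begin{enumerate}[label=(A\arabic*)]
\item $0<\delta<1/C$;
\item $n\ge C\log(1/\delta)$;
\item $p\ge C\max\big(n\|\mu\|^2,\ n^2(\log(n/\delta))^{2/\alpha}\big)$;
\item $\|\mu\|\ge C(\log(n/\delta))^{1/\alpha}$.
\end{enumerate}
These are (A1)--(A4) of \cite{OK}. Their assumption (A5), on the learning rate, is not needed.

The model in \cite{OK} is introduced with $\eta\in[0,1]$, but the proof of Lemma 17 there uses $\eta\le1/C$, which is an explicit hypothesis in \cite{CL}. The choice $\eta_0=1/4$ covers this range, with constants depending only on $\alpha$ and $\kappa$. Some restriction is necessary: Appendix \ref{app:noise} shows that the bound is false if $\eta$ may approach $1/2$ with the constants fixed.

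\section{Main results}

\subsection{Generalization bound}

\begin{thm}\label{thm:main}
There is a constant $c>0$, depending only on $\alpha$ and $\eta_0$, such that the following holds for all large enough $C$. Under (A1)--(A4), with probability at least $1-\delta$, the samples are linearly separable and
\[
\Prob_{(x,y)\sim P}[\sign(w\cdot x)\ne y]
\le\eta+\exp\Big(-c\,\frac{n^{\alpha/2}\|\mu\|^{2\alpha}}{p^{\alpha/2}}\Big).
\]
\end{thm}

Replacing $n^{\alpha/2}$ by $1$ gives Theorem 4 of \cite{OK}. For $\alpha=2$, the extra factor $n$ is known in related models \cite{CGB,FVBS}. The proof is given in Section \ref{sec:proof}.

\subsection{Learning rate}

The learning rate matters only if $w$ is to be reached by gradient descent,
\[
\theta^{(t+1)}=\theta^{(t)}-\beta\nabla R(\theta^{(t)}),\qquad
R(\theta)=\sum_{i=1}^n\log(1+e^{-\theta\cdot z_i}).
\]

\begin{cor}\label{cor:rate}
Under (A1)--(A4), for all large enough $C$, let $0<\beta\le4/(Mp)$. With probability at least $1-\delta$, the conclusion of Theorem \ref{thm:main} holds and $\theta^{(t)}/\|\theta^{(t)}\|\to w/\|w\|$.
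\end{cor}

Unlike the conditions in \cite[Corollaries 8 and 9]{OK}, this bound on $\beta$ does not involve $n$. The corollary is proved in Appendix \ref{app:rate} and plays no part in the proof of the theorem.

\section{Sketch of proof of Theorem \ref{thm:main}}\label{sec:proof}

We state three lemmas and deduce the theorem from them. Each lemma is proved in full in Appendix \ref{app:lemmas}.

Multiplying the inputs and $\mu$ by $U^T$ preserves all inner products, so we take $U=I$. We also couple the two labels. Let $f(x)$ and $\tilde f(x)$ be the conditional probabilities of the label $1$ under $P$ and $\tilde P$. Draw $x$ from the common marginal and, independently, $V$ uniformly from $[0,1]$. Set $y=1$ exactly when $V\le f(x)$, and $\tilde y=1$ exactly when $V\le\tilde f(x)$. Then $\Prob[y\ne\tilde y]=\E|f(x)-\tilde f(x)|$, which is the total variation distance. With $q:=x-\tilde y\mu$, the pair $(q,\tilde y)$ has the law described in Section \ref{sec:data}. We may therefore write
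\[
x_i=q_i+\tilde y_i\mu,\qquad \sigma_i:=y_i\tilde y_i\in\{\pm1\},\qquad\Prob[\sigma_i=-1]\le\eta,
\]
where the triples $(q_i,\tilde y_i,y_i)$ are independent. Throughout, $\varepsilon:=(1-2\eta_0)/4\in(0,1/4]$.

The first lemma reduces the problem to the alignment of $w$ with $\mu$.

\begin{lem}\label{lem:test}
There is $K>0$, depending only on $\alpha$, such that every $a\in\R^p$ with $\mu\cdot a>0$ satisfies
\[
\Prob_{(x,y)\sim P}[\sign(a\cdot x)\ne y]\le\eta+\exp\Big(-\Big(\frac{\mu\cdot a}{K\|a\|}\Big)^\alpha\Big).
\]
\end{lem}

The second lemma lists what we use about the random sample.

\begin{lem}\label{lem:sample}
Under (A1)--(A4), for all large enough $C$, with probability at least $1-\delta$:
\begin{enumerate}[label=(\roman*)]
\item $|z_i\cdot z_j-m1_{i=j}|\le\varepsilon^2m/(2n)$ for all $i,j\in[n]$;
\item $\big|\mu\cdot z_i-\sigma_i\|\mu\|^2\big|\le\varepsilon\|\mu\|^2$ for all $i\in[n]$;
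\item $\frac1n\sum_i\sigma_i\ge3\varepsilon$.
\end{enumerate}
\end{lem}

The third lemma is deterministic. It takes the place of the analysis of gradient descent.

\begin{lem}\label{lem:geometry}
If (i) holds, then the samples are linearly separable, and $w$ is a positive multiple of a convex combination $v=\sum_i\lambda_iz_i$ with
\[
\sum_i\Big|\lambda_i-\frac1n\Big|\le\varepsilon,\qquad 0<\|v\|^2\le\frac{2m}n .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that (i)--(iii) hold, and take $v$ from Lemma \ref{lem:geometry}. Then
\[
\frac{\mu\cdot v}{\|\mu\|^2}\ \ge\ \sum_i\lambda_i\sigma_i-\varepsilon
\ \ge\ \frac1n\sum_i\sigma_i-2\varepsilon\ \ge\ \varepsilon .
\]
By \eqref{eq:m}, it follows that $\mu\cdot w/\|w\|=\mu\cdot v/\|v\|\ge\varepsilon\|\mu\|^2\sqrt{n/(2Mp)}$. Lemma \ref{lem:test} now gives the theorem with $c=\big(\varepsilon/(K\sqrt{2M})\big)^\alpha$.
\end{proof}

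\section{Conclusion}

Benign overfitting in this model follows from comparing the shortest convex combination of the signed samples with their average. The tail parameter $\alpha$ enters only through bounds on sums of independent real random variables, and the learning rate does not enter the generalization bound at all.

The proof of Lemma \ref{lem:geometry} uses (i) only to estimate $\|X\lambda\|^2$ for probability vectors $\lambda$. It would be natural to use a spectral estimate instead, in order to weaken the quadratic dependence on $n$ in (A3).

\appendix

\section{Concentration inequality}

We use Hoeffding's inequality: the average of $n$ independent $\{\pm1\}$-valued variables falls more than $\varepsilon$ below its mean with probability at most $e^{-n\varepsilon^2/2}$. Our only other tool is the following standard bound for scalar sums.

\begin{prop}[A consequence of Theorem 3.1 in \cite{KC}]\label{prop:sum}
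For each $\gamma\in(0,2]$ there is $K_\gamma>0$ with the following property. Let $Y_1,\dots,Y_p$ be independent with $\|Y_j\|_{\psi_\gamma}\le1$, and let $t>0$.
\begin{enumerate}[label=(\alph*)]
\item For every nonzero $a\in\R^p$, \ $\Prob\big[|\sum_ja_j(Y_j-\E Y_j)|\ge K_\gamma\|a\|t^{1/\gamma}\big]\le2e^{-t}$.
\item If $\gamma\le1$, then $\Prob\big[|\sum_j(Y_j-\E Y_j)|\ge K_\gamma(\sqrt{pt}+t^{1/\gamma})\big]\le2e^{-t}$.
\end{enumerate}
\end{prop}

Although the result is published, we include a direct proof in Appendix \ref{app:sum}. From now on, $K:=\max(K_\alpha,K_{\alpha/2})$.

\section{Missing proofs}

\subsection{Proofs of the lemmas in Section \ref{sec:proof}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:test}]
An error requires $y\ne\tilde y$ or $\tilde y(a\cdot x)\le0$. The first event has probability at most $\eta$. For the second, $\tilde y(a\cdot x)=\mu\cdot a+\tilde y(a\cdot q)$, and $\tilde y(a\cdot q)$ is symmetric. Hence, by Proposition \ref{prop:sum}(a),
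\[
\Prob[\tilde y(a\cdot x)\le0]=\tfrac12\,\Prob[|a\cdot q|\ge\mu\cdot a]
\le\exp\Big(-\Big(\frac{\mu\cdot a}{K\|a\|}\Big)^\alpha\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Take $C\ge5$ and $t=2\log(n/\delta)\ge1$. For any $i,j$, equal or not, the products $q_{ik}q_{jk}$, $k\in[p]$, are independent and their sum has mean $m1_{i=j}$. Their $\psi_{\alpha/2}$ norms are at most $1$, because $|ab|^{\alpha/2}\le(|a|^\alpha+|b|^\alpha)/2$ and the exponential is convex. By Proposition \ref{prop:sum} and a union bound, except with probability $2(n+n^2)e^{-t}\le4\delta^2$, we have
\[
|\mu\cdot q_i|\le K\|\mu\|t^{1/\alpha},\qquad
|q_i\cdot q_j-m1_{i=j}|\le K(\sqrt{pt}+t^{2/\alpha})\qquad\text{for all }i,j.
\]
By (A4), the first bound is at most $\varepsilon\|\mu\|^2$ for large $C$. Since $\mu\cdot z_i=\sigma_i\|\mu\|^2+y_i(\mu\cdot q_i)$, this proves (ii). Expanding $x_i=q_i+\tilde y_i\mu$, it also gives $|x_i\cdot x_j-q_i\cdot q_j|\le3\|\mu\|^2$.

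By (A3), $t\le t^{2/\alpha}\le2^{2/\alpha}p/(Cn^2)$ and $\|\mu\|^2\le p/(Cn)$. Therefore
\[
|z_i\cdot z_j-m1_{i=j}|=|x_i\cdot x_j-m1_{i=j}|
\le K(\sqrt{pt}+t^{2/\alpha})+3\|\mu\|^2
\le\frac{2^{1+2/\alpha}K+3}{\sqrt C}\cdot\frac pn .
\]
Since $p\le m/\kappa$, this proves (i) for large $C$. Both (i) and (ii) hold whatever the labels $y_i$ are, so the label noise may depend on the inputs.

Finally, $\E\sigma_i\ge1-2\eta\ge4\varepsilon$. By Hoeffding's inequality and (A2), (iii) fails with probability at most $e^{-n\varepsilon^2/2}\le\delta^2$ once $C\ge4/\varepsilon^2$. The total failure probability is at most $5\delta^2\le\delta$, by (A1).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geometry}]
Let $u=(1/n,\dots,1/n)$. Every probability vector $\lambda\in\R^n$ satisfies $\|\lambda\|^2=1/n+\|\lambda-u\|^2$ and, by (i),
\[
\big|\|X\lambda\|^2-m\|\lambda\|^2\big|
=\Big|\sum_{i,j}\lambda_i\lambda_j(z_i\cdot z_j-m1_{i=j})\Big|\le\frac{\varepsilon^2m}{2n}.
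\]
Choose a probability vector $\lambda$ minimizing $\|X\lambda\|$, and put $v=X\lambda$. Then
\[
\frac mn+m\|\lambda-u\|^2-\frac{\varepsilon^2m}{2n}
\ \le\ \|v\|^2\ \le\ \|Xu\|^2\ \le\ \frac mn+\frac{\varepsilon^2m}{2n}.
\]
Thus $0<\|v\|^2\le2m/n$ and $\sum_i|\lambda_i-1/n|\le\sqrt n\,\|\lambda-u\|\le\varepsilon$.

It remains to identify $w$. On $[0,1]$, the function $h\mapsto\|v+h(z_i-v)\|^2$ is smallest at $h=0$, so $v\cdot z_i\ge\|v\|^2$. Hence $v/\|v\|^2$ satisfies all the margin constraints. Any $a$ satisfying them has $a\cdot v=\sum_i\lambda_i(a\cdot z_i)\ge1$, so $\|a\|\ge1/\|v\|$, with equality only for $a=v/\|v\|^2$. Therefore $w=v/\|v\|^2$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}\label{app:rate}

Theorem 3 of \cite{soudry}, applied to the logistic loss, states that $\theta^{(t)}/\|\theta^{(t)}\|\to w/\|w\|$ whenever the samples are linearly separable and $0<\beta<8/s_1(X)^2$. Under (i), every absolute row sum of the symmetric matrix $X^TX$ is at most $m+\varepsilon^2m/2<2Mp$. Thus $s_1(X)^2<2Mp$, and $\beta\le4/(Mp)$ suffices. \qed

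\subsection{Proof of Proposition \ref{prop:sum}}\label{app:sum}

We bound a moment of the sum by a product over its terms, in the spirit of Lata{\l}a \cite{latala}. The claims are trivial for $t\le\log2$. Otherwise, choose an even integer $r$ with $t\le r\le4t$. Put $\rho=1/\gamma$ and $W_j=(Y_j-\E Y_j)/(4\rho^\rho)$. By \eqref{eq:moment}, $\E|W_j|^k\le k^{\rho k}$ for $k\ge1$. Since $\E W_j=0$, the multinomial expansion gives, for real $b_1,\dots,b_p$,
\[
\frac1{r!}\,\E\Big(\sum_jb_jW_j\Big)^r\le\prod_jF(|b_j|),\qquad
F(b):=1+\sum_{k=2}^r\frac{b^kk^{\rho k}}{k!}.
\]
If this product is at most $e^{6r}$, then Markov's inequality and $r!\le r^r$ yield
\begin{equation}\label{eq:markov}
\Prob\Big[\Big|\sum_jb_jW_j\Big|\ge e^7r\Big]\le e^{-r}\le e^{-t}.
\end{equation}

(a) Normalize $\|a\|=1$, and set $b_j=r^{1-\rho}a_j$ and $h_j=\sqrt{er}\,|a_j|$. For $k\le r$ we have $|b_j|k^\rho\le|a_j|\sqrt{rk}$, since $\rho\ge1/2$. Using $k^k\le e^kk!$ and then the Cauchy--Schwarz inequality,
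\[
F(|b_j|)-1\le\sum_{k\ge2}\frac{h_j^k}{\sqrt{k!}}
\le h_j^2\Big(\sum_{l\ge0}2^{-l}\Big)^{1/2}\Big(\sum_{l\ge0}\frac{(2h_j^2)^l}{(l+2)!}\Big)^{1/2}
\le h_j^2e^{h_j^2}.
\]
Hence $F(|b_j|)\le e^{2h_j^2}$, and the product is at most $e^{2er}\le e^{6r}$. By \eqref{eq:markov}, $|\sum_ja_jW_j|<e^7r^\rho$ except with probability $e^{-t}$.

(b) Now $\rho\ge1$. For $2\le k\le r$, the bounds $k^k\le e^kk!$ and $k^k\le e^kr^{k-2}$ give $k^{\rho k}/k!\le e^{\rho k}r^{(\rho-1)(k-2)}$. Set $h=\min(\sqrt{r/p},\,r^{1-\rho}/2)$ and $b_j=e^{-\rho}h$. Then
\[
F(b_j)\le1+h^2\sum_{l\ge0}(hr^{\rho-1})^l\le1+2h^2\le e^{2r/p}.
\]
By \eqref{eq:markov}, $|\sum_jW_j|<e^{7+\rho}\max(\sqrt{pr},2r^\rho)$ except with probability $e^{-t}$.

Both claims follow because $r\le4t$. \qed

\section{The restriction on the noise level}\label{app:noise}

We show that no constants $c>0$ and $C\ge4$ make the bound $\eta+\exp(-c\|\mu\|^{2\alpha}/p^{\alpha/2})$ of \cite{OK} valid for all $\eta<1/2$ at once.

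Let $\alpha=2$ and $\kappa=1/12$, and let $q$ be uniform on $[-1/2,1/2]^p$. Fix $\delta$ and $n$ satisfying (A1) and (A2), and let $\|\mu\|^2=p/(Cn)$. Then (A3) and (A4) hold for large $p$. The data are bounded, so (A5) of \cite{OK} holds for small $\beta$. The inputs are almost surely linearly independent, so $w$ exists. Flip each label independently with probability $\eta=1/2-1/(4n)$.

If the flip probability were $1/2$, negating all labels would preserve the law of the sample and negate $w$. The event $\mu\cdot w\le0$ would then have probability at least $1/2$. Lowering the flip probability to $\eta$ changes the law of the sample by at most $1/4$ in total variation, so this event still has probability at least $1/4>\delta$.

On this event, the error $e_0$ under $\tilde P$ is at least $1/2$, by symmetry. The error under $P$ is therefore
\[
\eta+(1-2\eta)e_0\ge\eta+\frac1{4n}.
\]
This exceeds $\eta+\exp(-c\|\mu\|^4/p)=\eta+\exp(-cp/(Cn)^2)$ for large $p$.

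\end{document}
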